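# Root-Exponential Strong Convergence of a Subgradient Extragradient Method for Monotone Variational Inequalities with a Puiseux Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present an extrapolated subgradient extragradient algorithm for the Variational Inequality Problem (VIP) in Hilbert space. For every solvable problem with a monotone and Lipschitz continuous mapping, it converges strongly to the solution nearest to the starting point. If the Tikhonov regularization path also has a convergent Puiseux expansion, which need not be known, then the error after $k$ steps is $O(e^{-c\sqrt k})$. Such an expansion exists for all semialgebraic problems of this kind, and for analytic ones which satisfy Slater and Gårding conditions. In infinite dimensions, no deterministic method can improve the order $\sqrt k$ of the exponent uniformly over the problems with such an expansion.

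## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\to\mathcal H$. The *Variational Inequality Problem* VIP$(C,f)$ asks for a point $x^*$ with

$$x^*\in C\quad\text{and}\quad\langle f(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in C.\tag{1.1}$$

Assume that the solution set $\mathrm{SOL}(C,f)$ is nonempty and that $f$ is monotone on $C$ and $L$-Lipschitz continuous. Censor, Gibali and Reich [9] combined their subgradient extragradient step, which projects once onto $C$ and once onto a half-space, with a hybrid step of Haugazeau type. They proved [9, Theorem 4.1] that for every step size $\tau\in(0,1/L)$ the iterates converge strongly to

$$u^*:=P_{\mathrm{SOL}(C,f)}(x^0),\tag{1.2}$$

where $x^0$ is the starting point. Their theorem gives no rate. For $f(x)=x^p$ on an interval, with $p\ge3$ odd, the error can stay above $(k+1)^{-1/(p-1)}$; see Example 5.2.

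Many other methods are now known to converge to $u^*$. Kraikaew and Saejung [14] replaced the hybrid step by a Halpern step. Anchored extragradient methods reduce the residual of a monotone equation at the rate $O(1/k)$; see Yoon and Ryu [22] and Boţ and Chenchene [6]. A residual bound, however, does not control the distance to $u^*$. Díaz Millán [10] has recently obtained polynomial estimates for a projection-free hybrid method under an oracle condition. If convergence to an unspecified solution suffices, then linear rates are available under a Lipschitzian error bound (Tseng [21]), and polynomial rates for semialgebraic fixed point iterations (Borwein, Li and Tam [5]). Cutting plane methods [17] achieve geometric rates, but their ratio deteriorates with the dimension.

In this paper we replace the hybrid step by an extrapolation along the Tikhonov regularization path $\varepsilon\mapsto u(\varepsilon)$. Our algorithm stores a fixed number of vectors and uses only regularized subgradient extragradient steps, linear combinations and projections onto balls. Under the assumptions of [9] we prove the following.

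1. The algorithm converges strongly to $u^*$ for every $\tau\in(0,1/L]$. If $u(\varepsilon)$ is a convergent power series in some root of $\varepsilon$ near zero, then the distance to $u^*$ after $k$ steps is $O(e^{-c\sqrt k})$. The constants depend only on three parameters of the series, and the algorithm need not know them (Theorem 4.3).
2. This hypothesis holds for every semialgebraic problem in Euclidean space. It also holds in Hilbert space for analytic problems with finitely many constraints, under Slater and Gårding conditions (Theorem 5.1). We assume no Lipschitzian error bound, uniqueness or strict complementarity.
3. In infinite dimensions, the worst-case error of every deterministic method under this hypothesis is at least of order $e^{-c'\sqrt k}$ (Theorem 6.2).

On these problems an accuracy $\delta$ thus costs $O(\log^2(1/\delta))$ projections onto $C$, whereas the method of [9] may need an arbitrarily high power of $1/\delta$. We know of no earlier first-order method in Hilbert space with a superpolynomial rate of convergence to $u^*$ on these classes. The ideas that we borrow are described in Subsection 3.1.

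Section 2 collects our tools. The algorithm is stated in Section 3 and analyzed in Section 4. In Section 5 we verify the hypothesis on the path, and in Section 6 we prove the lower bound.

## 2 Preliminaries

The metric projection $P_D$ onto a nonempty, closed and convex set $D\subseteq\mathcal H$ is nonexpansive and satisfies

$$\langle x-P_D(x),z-P_D(x)\rangle\le0\ \text{ for all }x\in\mathcal H,\ z\in D.\tag{2.1}$$

The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$. We use three known results.

**Fact 2.1 (Curve selection [16])** *If $Y\subseteq\mathbb R^d$ is semianalytic near a point $\xi$ of its closure, then there is a real-analytic curve $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)=\xi$ and $\gamma(t)\in Y$ for $t>0$.*

**Fact 2.2 (Kirszbraun's theorem [2, Chapter 1])** *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

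**Fact 2.3** *Let $\{F_i\}$ be a family of real-valued convex functions with bounded sublevel sets on a finite-dimensional space. If every finite convex combination of the $F_i$ is nonpositive at some point, then all the $F_i$ are nonpositive at a common point.*

Fact 2.3 follows by compactness from the theorem of the alternative in [11]. Inequality (2.3) below is the classical optimal recovery formula for bounded analytic functions; see Osipenko [20]. We include its proof.

**Lemma 2.4** *Let $q$ and $m$ be positive integers. For $i=1,\dots,m$, set*

$$s_i:=2^{-i/(qm)},\qquad w_i:=(1-s_i^2)\prod_{j\ne i}\frac{s_j(1-s_is_j)}{s_j-s_i}.\tag{2.2}$$

*Then $\sum_i|w_i|\le9^m$. If $g$ is continuous on the closed unit disc, holomorphic inside it and bounded in modulus by $M$, then*

$$\Big|g(0)-\sum_{i=1}^mw_ig(s_i)\Big|\le M\,2^{-(m+1)/(2q)}.\tag{2.3}$$

**Proof.** The product $b(s):=\prod_j(s_j-s)/(1-s_js)$ has modulus one on the unit circle. The function $b(0)g(s)/(sb(s))$ has residue $g(0)$ at $0$ and residue $-w_ig(s_i)$ at $s_i$. Integrating it over the unit circle, we bound the left-hand side of (2.3) by

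$$Mb(0)=M\prod_js_j=M2^{-(m+1)/(2q)}.$$

Next, write $s_i=\theta^i$. Since $t\mapsto1-\theta^t$ is concave and vanishes at zero,

$$\frac{s_j(1-s_is_j)}{|s_j-s_i|}\le\frac{1-\theta^{i+j}}{1-\theta^{|i-j|}}\le\frac{i+j}{|i-j|}.$$

Hence, by the multinomial theorem,

$$|w_i|\le\frac{(m+i)!}{2\,i!\,i!\,(m-i)!}\le\frac{3^{m+i}}2 .$$

Summing over $i$ completes the proof. ■

## 3 The extrapolated subgradient extragradient algorithm

Our standing assumptions are those of [9].

**Condition 3.1** *The set $\mathrm{SOL}(C,f)$ is nonempty.*

**Condition 3.2** *For all $x,y\in C$, we have $\langle f(x)-f(y),x-y\rangle\ge0$.*

**Condition 3.3** *There is $L>0$ such that $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.*

Fix $x^0\in\mathcal H$ and $\tau\in(0,1/L]$. For each $\varepsilon>0$ there is a unique $u(\varepsilon)\in C$ with

$$\langle\tau f(u(\varepsilon))+\varepsilon(u(\varepsilon)-x^0),\,x-u(\varepsilon)\rangle\ge0\ \text{ for all }x\in C.\tag{3.1}$$

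It is classical (Browder [7]; see also [3, Chapter 23]) that

$$\|u(\varepsilon)-x^0\|\le\|u^*-x^0\|\quad\text{and}\quad\lim_{\varepsilon\to0^+}\|u(\varepsilon)-u^*\|=0.\tag{3.2}$$

The next condition is needed only for the rate.

**Condition 3.4** *There are an integer $q\ge1$, numbers $R\in(0,1]$ and $M>0$, and vectors $a_j\in\mathcal H$ such that*

$$u(Rs^q)=x^0+\sum_{j=0}^\infty a_js^j\ \text{ for all }s\in(0,1],\qquad\sum_{j=0}^\infty\|a_j\|\le M.\tag{3.3}$$

In this case we call the triple $(q,R,M)$ *admissible*. By (3.2) we then have $u^*=x^0+a_0$, so

$$\|u^*-x^0\|\le M\quad\text{and}\quad\|u(\varepsilon)-u^*\|\le M(\varepsilon/R)^{1/q}\ \text{ for }0<\varepsilon\le R.\tag{3.4}$$

Write $(q,R,M)\preceq(q',R',M')$ if $q$ divides $q'$, $0<R'\le R$ and $M'\ge M$. If the first triple is admissible, then so is the second. To see this, replace $s$ in (3.3) by $(R'/R)^{1/q}s^{q'/q}$.

For $\varepsilon\in(0,1]$ and $x\in\mathcal H$, define $S_\varepsilon(x)$ by

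$$\begin{cases}v=\big(x+\varepsilon x^0-\tau f(x)\big)/(1+\varepsilon),\qquad y=P_C(v),\\ T=\{z\in\mathcal H\mid\langle v-y,z-y\rangle\le0\},\\ v'=\big(x+\varepsilon x^0-\tau f(y)\big)/(1+\varepsilon),\qquad S_\varepsilon(x)=P_T(v').\end{cases}\tag{3.5}$$

Setting $\varepsilon=0$ would give the subgradient extragradient step of [9]. We call one evaluation of $S_\varepsilon$ a *step*. It costs one projection onto $C$ and two values of $f$, as does one iteration in [9].

Given positive integers $q,m$ and $R\in(0,1]$, take the weights (2.2) and define

$$X(q,R,m):=x^0+\sum_{i=1}^mw_i\big(S_{\varepsilon_i}^J(x^0)-x^0\big),\qquad\varepsilon_i:=R\,2^{-i/m},\quad J:=\lceil20m/R\rceil,\tag{3.6}$$

where $S_\varepsilon^J$ is the $J$-fold composition. Computing this point takes $mJ\le21m^2/R$ steps.

**Algorithm 3.5** ***The extrapolated subgradient extragradient algorithm***

**Step 0:** *Choose $x^0\in\mathcal H$, $\tau\in(0,1/L]$ and triples $(q_1,R_1,M_1)\preceq(q_2,R_2,M_2)\preceq\cdots$, where the $q_l$ are positive integers, $R_l\in(0,1]$ and $M_l>0$. The default choice is $(q_l,R_l,M_l)=(l!,1/l,l)$. Set $n=1$.*

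**Step 1:** *Set $z=x^0$. For $l=1,2,\dots$, as long as $m_{n,l}:=\lfloor2^n\sqrt{R_l}/l\rfloor\ge1$, replace $z$ by its projection onto the ball*

$$B_{n,l}:=B\Big(X(q_l,R_l,m_{n,l}),\ 2M_l\,2^{-(m_{n,l}+1)/(2q_l)}\Big).\tag{3.7}$$

**Step 2:** *Compute*

$$b^n=S_{2^{-n}}^{4^n}(x^0),\qquad x^n=P_{B(b^n,1/n)}(z).\tag{3.8}$$

**Step 3:** *Increase $n$ by one and go to* ***Step 1.***

The sum in (3.6) can be accumulated term by term, so only a fixed number of vectors is stored. We measure progress in steps (3.5). Let $n(k)$ be the number of iterations completed within the first $k$ steps, and set $\hat x^k:=x^{n(k)}$.

### 3.1 Connection with extrapolation methods

Richardson extrapolation of Tikhonov approximations is well known for linear equations; see Groetsch and King [12] and Hämarik, Palm and Raus [13]. Bach [1] studied it for regularization and smoothing in convex optimization. Recovering the singular endpoint of a path from its fractional power series is the idea of the homotopy endgame of Morgan, Sommese and Wampler [18].

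Formula (3.6) applies these ideas to the VIP. All its regularization parameters lie in $[R/2,R]$, so the auxiliary problems do not become worse conditioned as the accuracy grows.

Step 1 adapts to the unknown triple, in the spirit of Lepskii's principle [15]. The balls are visited from the most optimistic guess to the most cautious one, and a projection onto a ball which contains $u^*$ cannot increase the error. Step 2 secures convergence when all the guesses are wrong.

## 4 Convergence of the extrapolated subgradient extragradient algorithm

Throughout this section, Conditions 3.1–3.3 hold and $\tau\in(0,1/L]$.

**Lemma 4.1** *For all $\varepsilon\in(0,1]$ and $J\ge1$,*

$$\|S_\varepsilon^J(x^0)-u(\varepsilon)\|\le2^{-\varepsilon J/2}\|u^*-x^0\|.\tag{4.1}$$

**Proof.** We use the notation of (3.5), with $t:=S_\varepsilon(x)$ and $u:=u(\varepsilon)$. Since $y=P_T(v)$, Condition 3.3 gives

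$$\|t-y\|\le\|v'-v\|\le\frac{\|x-y\|}{1+\varepsilon}.\tag{4.2}$$

The vector $v'-t$ is a nonnegative multiple of $v-y$. Thus $\langle v'-t,y-u\rangle\ge0$ by (2.1), that is,

$$\langle x-t+\varepsilon(x^0-t)-\tau f(y),\,y-u\rangle\ge0.\tag{4.3}$$

Since $y,u\in C$, Condition 3.2 and (3.1) yield

$$\langle\tau f(y)+\varepsilon(u-x^0),\,y-u\rangle\ge0.\tag{4.4}$$

Adding (4.3) and (4.4), we obtain

$$\begin{aligned}0&\le2\langle x-t,y-u\rangle-2\varepsilon\langle t-u,y-u\rangle\\&=\|x-u\|^2-(1+\varepsilon)\|t-u\|^2-\varepsilon\|y-u\|^2-\|x-y\|^2+(1+\varepsilon)\|t-y\|^2.\end{aligned}$$

By (4.2), the last two terms have a nonpositive sum. Hence $(1+\varepsilon)\|t-u\|^2\le\|x-u\|^2$. Now iterate, and use (3.2) and the inequality $1+\varepsilon\ge2^\varepsilon$. ■

**Lemma 4.2** *If $(q,R,M)$ is admissible, then for all $m\ge1$,*

$$\|X(q,R,m)-u^*\|\le2M\,2^{-(m+1)/(2q)}.\tag{4.5}$$

**Proof.** Let $e$ be a unit vector and apply Lemma 2.4 to $g(s):=\sum_j\langle a_j,e\rangle s^j$. Since $Rs_i^q=\varepsilon_i$, we have $g(s_i)=\langle u(\varepsilon_i)-x^0,e\rangle$, while $g(0)=\langle u^*-x^0,e\rangle$. Taking the supremum over $e$, we get

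$$\Big\|x^0+\sum_iw_i(u(\varepsilon_i)-x^0)-u^*\Big\|\le M2^{-(m+1)/(2q)}.$$

Moreover, $\varepsilon_iJ/2\ge5m$. By (4.1) and (3.4), replacing each $u(\varepsilon_i)$ by $S_{\varepsilon_i}^J(x^0)$ changes the sum by at most

$$9^m2^{-5m}M\le2^{-m}M\le2^{-(m+1)/(2q)}M.\qquad■$$

**Theorem 4.3** *Suppose that Conditions 3.1–3.3 hold and $\tau\in(0,1/L]$. Then Algorithm 3.5 has the following properties.*

*(i) The sequence $\{\hat x^k\}_{k=0}^\infty$ converges strongly to $u^*=P_{\mathrm{SOL}(C,f)}(x^0)$.*

*(ii) If $(q_l,R_l,M_l)$ is admissible, then there is $k_0$, depending only on $l$ and this triple, such that*

$$\|\hat x^k-u^*\|\le4M_l\,2^{-\sqrt{R_lk}/(28\,l\,q_l)}\ \text{ for all }k\ge k_0.\tag{4.6}$$

*(iii) If Condition 3.4 holds and the default triples are used, then there are $K,c>0$, depending only on $(q,R,M)$, such that*

$$\|\hat x^k-u^*\|\le Ke^{-c\sqrt k}\ \text{ for all }k\ge0.\tag{4.7}$$

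**Proof.** Iteration $n$ takes at most $4^n+21\cdot4^n\sum_ll^{-2}\le36\cdot4^n$ steps. The first $n$ iterations therefore take at most $48\cdot4^n$ steps. Hence $k<48\cdot4^{n(k)+1}$, and

$$2^{n(k)}\ge\sqrt k/14.\tag{4.8}$$

By Lemma 4.1,

$$\|b^n-u^*\|\le2^{-2^{n-1}}\|u^*-x^0\|+\|u(2^{-n})-u^*\|.\tag{4.9}$$

The right-hand side tends to zero by (3.2). Since $\|x^n-b^n\|\le1/n$ and $n(k)\to\infty$, this proves (i).

Now let $(q_l,R_l,M_l)$ be admissible. By (3.4), the right-hand side of (4.9) decays geometrically in $n$. So there is $n_0$, depending only on $l$ and the triple, such that

$$m_{n,l}\ge1\quad\text{and}\quad u^*\in B(b^n,1/n)\ \text{ for all }n\ge n_0.$$

Fix $n\ge n_0$. Every triple with index $j\ge l$ is admissible. By Lemma 4.2, each ball $B_{n,j}$ with $j\ge l$ which occurs in Step 1 contains $u^*$. Immediately after the projection onto $B_{n,l}$, the distance $\|z-u^*\|$ is thus at most the diameter of that ball. All later projections in this iteration, including the one in (3.8), are nonexpansive and fix $u^*$. Therefore

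$$\|x^n-u^*\|\le4M_l\,2^{-(m_{n,l}+1)/(2q_l)}\le4M_l\,2^{-2^n\sqrt{R_l}/(2lq_l)}.$$

Together with (4.8), this proves (ii).

For (iii), apply (ii) with $l=\max\{q,\lceil1/R\rceil,\lceil M\rceil\}$. By (4.9), (3.2) and (3.4), we have $\|\hat x^k-u^*\|\le1+3M$ for all $k$. The indices $k<k_0$ are therefore covered by enlarging $K$. ■

**Remark 4.4** The feasible points $P_C(\hat x^k)$ obey the same bounds. If an admissible triple is known, then (3.6) alone suffices. By Lemma 4.2 with $m=\lfloor2q\log_2(2M/\delta)\rfloor$, an accuracy $\delta\le M$ is then reached in at most

$$84\,q^2R^{-1}\log_2^2(2M/\delta)\tag{4.10}$$

steps.

## 5 Problems with a Puiseux regularization path

**Theorem 5.1** *Suppose that Conditions 3.1–3.3 hold. Then Condition 3.4 holds in each of the following cases.*

*(a) $\mathcal H=\mathbb R^d$, and both $C$ and the graph of $f|_C$ are semialgebraic.*

*(b) $C=\{x\in\mathcal H\mid c_i(x)\le0,\ i=1,\dots,r\}$, where $r\ge0$ and the $c_i:\mathcal H\to\mathbb R$ are convex and continuous, and:*

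- *there is a Slater point $\tilde x$, with $c_i(\tilde x)<0$ for all $i$;*
- *$f$ and the $c_i$ are real-analytic near $u^*$;*
- *there are $\alpha>0$ and a compact linear operator $Q$ for which the Gårding inequality holds:*

$$\langle f'(u^*)h+Qh,h\rangle\ge\alpha\|h\|^2\ \text{ for all }h\in\mathcal H.\tag{5.1}$$

**Proof.** It suffices to find a real-analytic curve $(x(t),\varepsilon(t))$, defined near $t=0$, such that

$$\varepsilon(0)=0,\quad\text{and}\quad\varepsilon(t)>0,\ \ x(t)=u(\varepsilon(t))\ \text{ for small }t>0.\tag{5.2}$$

Indeed, we then have $\varepsilon(t)=t^qg(t)$ with $q\ge1$, $g$ analytic and $g(0)>0$. The analytic change of variable $\sigma=t\,g(t)^{1/q}$ shows that $u(\sigma^q)$ is given by a power series in $\sigma$ for small $\sigma>0$. This series converges absolutely at any sufficiently small $\sigma_0\in(0,1]$, and (3.3) follows with $R=\sigma_0^q$.

In case (a), the set $\{(u(\varepsilon),\varepsilon)\mid\varepsilon>0\}$ is semialgebraic, by (3.1) and the Tarski–Seidenberg theorem [4]. By (3.2), its closure contains $(u^*,0)$. Fact 2.1 gives (5.2).

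In case (b) we use a Lyapunov–Schmidt reduction. Define

$$\Phi(x,\lambda,\varepsilon):=\tau f(x)+\varepsilon(x-x^0)+\sum_i\lambda_i\nabla c_i(x).$$

Let $\varepsilon>0$ and let $x$ be near $u^*$. By the Slater condition, $x=u(\varepsilon)$ if and only if there is $\lambda\in\mathbb R^r$ such that

$$\Phi(x,\lambda,\varepsilon)=0,\qquad\lambda_i\ge0,\quad c_i(x)\le0,\quad\lambda_ic_i(x)=0\ \text{ for all }i.\tag{5.3}$$

By convexity, such multipliers satisfy

$$\sum_i\lambda_i|c_i(\tilde x)|\le\sum_i\lambda_i\langle\nabla c_i(x),x-\tilde x\rangle=\langle\tau f(x)+\varepsilon(x-x^0),\tilde x-x\rangle,$$

so they remain bounded as $\varepsilon\to0^+$. Hence some sequence of solutions of (5.3) with $\varepsilon>0$ converges to a point $\pi=(u^*,\lambda^*,0)$.

The operators $c_i''(u^*)$ are positive semidefinite. By (5.1) and the Lax–Milgram theorem, $D_x\Phi(\pi)+\tau Q$ is invertible. Consequently $D_x\Phi(\pi)$ is a Fredholm operator, and so is the full derivative $D\Phi(\pi)$. Let $\Pi$ be the orthogonal projection onto the range of the latter. By the analytic implicit function theorem [8, Chapter 4], the zero set of $\Pi\Phi$ near $\pi$ is the homeomorphic image of a neighborhood of the origin in the finite-dimensional space $\ker D\Phi(\pi)$, under an analytic mapping $\chi$ with $\chi(0)=\pi$.

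Let $Y$ consist of those $\xi$ for which $\chi(\xi)$ satisfies (5.3) with $\varepsilon>0$. Since $I-\Pi$ has finite rank, $Y$ is defined by finitely many analytic equations and inequalities. Its closure contains the origin. Composing $\chi$ with the curve given by Fact 2.1, we obtain (5.2). ■

Case (a) includes all solvable monotone affine problems over polyhedra, second-order cones and semidefinite cones. Case (b) includes, for instance, the weak form of $-\Delta x+x^3-g$, with $g\in L^2(\Omega)$ and Neumann boundary conditions, over a ball of $H^1(\Omega)$, where $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. Here (5.1) follows from Rellich's theorem, and Condition 3.3 is met by composing $f$ with the projection onto a larger concentric ball.

**Example 5.2** Let $\mathcal H=\mathbb R$, $C=[-1,1]$, $x^0=1$ and $f(x)=(P_C(x))^p$, where $p\ge3$ is odd. Then $L=p$ and $u^*=0$. By Theorem 5.1(a), the default form of Algorithm 3.5 satisfies (4.7).

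Now let $x^k$ denote the iterates of [9, Algorithm 3.6], with $\tau<1/p$ and weights $\alpha_k\in[0,1)$. By induction they lie in $(0,1]$ and are given by

$$y^k=x^k-\tau(x^k)^p,\qquad x^{k+1}=x^k-\tfrac12(1-\alpha_k)\tau(y^k)^p.$$

Put $\xi_k=(x^k)^{p-1}$. Bernoulli's inequality gives $\xi_{k+1}\ge\xi_k(1-\xi_k/2)$, so $1/\xi_{k+1}\le1/\xi_k+1$. Therefore $|x^k-u^*|\ge(k+1)^{-1/(p-1)}$.

## 6 Optimality of the rate

We use a resisting oracle in the sense of Nemirovsky and Yudin [19]. It hides a polynomial path and discloses only a controlled part of it at each evaluation of $f$. The following lemma will show that the endpoint of the path is not disclosed too quickly. For a polynomial $p$, let $\|p\|^2$ be the mean value of $|p|^2$ on the circle $|s|=2$.

**Lemma 6.1** *Let $n\ge0$ be an integer and let $\mathcal P$ be the space of real polynomials of degree at most $2^{n+1}$. Let $s_k\in[0,1]$ and $\omega_k,\beta_k\ge0$ for $k=1,\dots,N$, and set*

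$$E_k(p):=\|p\|^2+\sum_{i\le k}\omega_ip(s_i)^2.$$

*Suppose that*

$$\omega_kp(s_k)^2\le\beta_kE_{k-1}(p)\ \text{ for all }p\in\mathcal P\text{ and all }k,\tag{6.1}$$

$$\sum_{k:\ s_k\le4^{-l}}\beta_k\le8\cdot4^{n-l}\ \text{ for }l=0,\dots,n.\tag{6.2}$$

*Then there is $p\in\mathcal P$ with $p(0)=1$ and $E_N(p)\le\exp(47\cdot2^n)$.*

**Proof.** Put $m_l:=2^{n-l}$ and

$$F_l(p):=\|p\|^2+\sum_{i:\ s_i>4^{-l}}\omega_ip(s_i)^2.$$

We construct polynomials $p_0,\dots,p_n$ with $p_l(0)=1$ and $\deg p_l\le\sum_{j<l}m_j$. We start from $p_0=1$, for which $F_0(p_0)=1$.

Suppose that $p_l$ is given, and write $m=m_l$. On the $m$-dimensional space of real polynomials $g(s)=\sum_{j<m}g_js^j$, define $|g|_*^2:=2\sum_j16^jg_j^2$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\max_{|s|\le2}|g(s)|\le|g|_*\le\sqrt2\max_{|s|=4}|g(s)|.\tag{6.3}$$

Consider the positive definite quadratic forms

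$$G_k(g):=F_l(p_l)|g|_*^2+\sum_{i\le k,\ s_i\le4^{-l}}\omega_i(p_lg)(s_i)^2.$$

We have $p_lg\in\mathcal P$, and $E_k(p_lg)\le G_k(g)$ by (6.3). If $s_k>4^{-l}$, then $G_k=G_{k-1}$. Otherwise, by (6.1), $G_k-G_{k-1}$ is a form of rank at most one which is bounded by $\beta_kG_{k-1}$, so $\det G_k\le(1+\beta_k)\det G_{k-1}$. It follows from (6.2) that $\det G_N\le e^{8m^2}\det G_0$. The least eigenvalue of $G_N$ relative to $G_0$ is thus at most $e^{8m}$. Hence there is $g$ with

$$|g|_*=1\quad\text{and}\quad E_N(p_lg)\le e^{8m}F_l(p_l).\tag{6.4}$$

Let $l<n$ and $r:=4^{-l-1}$. Factor $g(s)=c\prod_j(s-\zeta_j)$ over $\mathbb C$, with fewer than $m$ factors, and define

$$\tilde g(s):=\prod_{j:\ |\zeta_j|\ge r/2}(1-s/\zeta_j),\qquad p_{l+1}:=p_l\tilde g.$$

Both polynomials are real and equal one at zero. For complex $s$ with $|s|\ge r$,

$$\frac{|s-\zeta_j|}{4+|\zeta_j|}\ge\begin{cases}r/10,&\text{if }|\zeta_j|<r/2,\\(r/10)\,|1-s/\zeta_j|,&\text{if }|\zeta_j|\ge r/2.\end{cases}$$

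By (6.3), $1\le\sqrt2\,|c|\prod_j(4+|\zeta_j|)$. Therefore $|\tilde g(s)|\le(10/r)^m|g(s)|$ whenever $|s|\ge r$. The form $F_{l+1}$ involves only such points, so (6.4) gives

$$F_{l+1}(p_{l+1})\le(10/r)^{2m}E_N(p_lg)\le e^{(16+3l)m_l}F_l(p_l).$$

Since $\sum_{l\ge0}(16+3l)2^{-l}=38$, we obtain $F_n(p_n)\le\exp(38\cdot2^n)$.

For $l=n$ we have $m=1$, and the polynomial $g$ in (6.4) is the constant $\pm1/\sqrt2$. Hence $E_N(p_n)\le2e^8F_n(p_n)\le\exp(47\cdot2^n)$. ■

A *deterministic method with $N$ evaluations* chooses $N$ points of $\mathcal H$ one after another and receives the value of $f$ at each of them. It then returns a point $\hat x$. Every choice may depend in an arbitrary way on the values already received.

**Theorem 6.2** *Let $\mathcal H$ be infinite-dimensional, $C=\mathcal H$, $x^0=0$ and $\tau=L=1$. Let $R\in(0,1/4]$ and let $N\ge1/R$ be an integer. For every deterministic method with $N$ evaluations, there is a mapping $f$ satisfying Conditions 3.1–3.4, with admissible triple $(1,R,3)$, such that*

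$$\|\hat x-u^*\|\ge R^2e^{-51\sqrt{RN}}.\tag{6.5}$$

**Proof.** Write $\mathcal H=\mathbb R\times Z$. Let $n\ge0$ be the least integer with $4^n\ge RN$, and put $d:=2^{n+1}$ and $a:=R/(24N)$. Let $\varphi(s):=((s/2)^j)_{j=0}^d$. We identify $p\in\mathbb R^{d+1}$ with the polynomial $p(s)=p^T\varphi(s)$. The Euclidean norm of $p$ is then the norm $\|p\|$ of Lemma 6.1.

Choose a linear isometry $A_0:\mathbb R^{d+1}\to Z$ and define, for $s\in[0,1]$,

$$t(s):=\frac1{1+2Rs},\qquad z(s):=aA_0\varphi(s),\qquad y(s):=(1+2Rs)z(s).$$

Then $\|z(s)\|\le2a$, and

$$\|z(s)-z(s')\|\le2a|s-s'|,\qquad\|y(s)-y(s')\|\le4a|s-s'|,\qquad|s-s'|\le\frac2R|t(s)-t(s')|.\tag{6.6}$$

During the construction the curves $z$ and $y$ will be moved by orthogonal transformations of $Z$, which preserve (6.6).

We answer the $k$-th query $(t_k,z_k)$ by $\frac12(t_k-1,z_k-y_k)$, with $y_k\in Z$ to be chosen. Let $\Gamma_k$ consist of the triples $(t(s),z(s),y(s))$, $s\in[0,1]$, and $(t_i,z_i,y_i)$, $i\le k$. We maintain two properties.

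(P1) Any two triples of $\Gamma_k$ satisfy

$$\|y-y'\|^2\le\|z-z'\|^2+\gamma_k|t-t'|^2,\qquad\text{where }\gamma_k:=\frac{N+k}{2N}.$$

(P2) A finite-dimensional subspace $V_k\subset Z$ contains $z_i$ and $y_i$ for all $i\le k$, and $(I-P_{V_k})z(s)=aA_k\varphi(s)$, where $A_k:\mathbb R^{d+1}\to V_k^\perp$ is linear and $W_k:=A_k^*A_k$ is positive definite.

By (6.6), both hold for $k=0$, with $V_0=\{0\}$ and $W_0=I$. Suppose that they hold for $k-1$, and let $(t_k,z_k)$ be the next query.

*Construction of $V_k$.* Since $Z$ is infinite-dimensional, there is an orthogonal transformation of $Z$ which fixes $V_{k-1}$ pointwise and makes the range of $A_{k-1}$ orthogonal to $z_k$. Apply it to the curves and to $A_{k-1}$. This preserves the earlier answers, the matrix $W_{k-1}$, (P1) and (P2). With $V:=V_{k-1}+\mathbb Rz_k$, we now have $(I-P_V)z(s)=aA_{k-1}\varphi(s)$.

Let $t(s_k)$ be the point of the interval $t([0,1])$ nearest to $t_k$. Set

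$$\varphi_k:=\varphi(s_k),\qquad h:=aA_{k-1}\varphi_k\ne0,\qquad\beta_k:=(1+2Rs_k)^2(1+1/N)-1.$$

Take a unit vector $e'$ orthogonal to $V$ and to the range of $A_{k-1}$, and define

$$e:=\frac{\sqrt{\beta_k}\,h/\|h\|+e'}{\sqrt{1+\beta_k}},\qquad V_k:=V+\mathbb Re,\qquad A_k:=(I-P_{\mathbb Re})A_{k-1}.$$

Then $\|(I-P_{\mathbb Re})h\|=\|h\|/\sqrt{1+\beta_k}$, and

$$W_k=W_{k-1}-\frac{\beta_k}{1+\beta_k}\,\frac{W_{k-1}\varphi_k\varphi_k^TW_{k-1}}{\varphi_k^TW_{k-1}\varphi_k}.$$

By the Sherman–Morrison formula,

$$W_k^{-1}=W_{k-1}^{-1}+\omega_k\varphi_k\varphi_k^T,\qquad\omega_k:=\frac{\beta_k}{\varphi_k^TW_{k-1}\varphi_k}.\tag{6.7}$$

In particular, $W_k$ is positive definite.

*Construction of $y_k$.* Both properties will hold for $k$ if we find $y_k\in V_k$ such that

$$\|y_k-y\|^2-\|z_k-z\|^2-\gamma_k|t_k-t|^2\le0\ \text{ for all }(t,z,y)\in\Gamma_{k-1}.\tag{6.8}$$

By Fact 2.3, it suffices to solve each finite convex combination of these inequalities. Take triples $(t^i,z^i,y^i)\in\Gamma_{k-1}$ and weights $\lambda_i\ge0$ with sum one. Denote the weighted means of the $z^i$ and the $y^i$ by $\bar z$ and $\bar y$. Put

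$$\rho^2:=\sum_i\lambda_i|t^i-t_k|^2,\qquad\alpha_1:=\|(I-P_V)\bar z\|,\qquad\alpha_2:=\|(I-P_{V_k})\bar y\|.$$

Let $\mu$ be the total weight of the triples on the curve. The remaining triples have $z^i,y^i\in V$. Since $|t(s)-t(s_k)|\le|t(s)-t_k|$ for all $s\in[0,1]$, (6.6) gives

$$\|(I-P_V)\bar z-\mu h\|\le\frac{4a\rho}R,\qquad\|(I-P_V)\bar y-\mu(1+2Rs_k)h\|\le\frac{8a\rho}R.$$

By the choice of $\beta_k$ and $a$, it follows that

$$\alpha_2\le\frac{\mu\|h\|}{\sqrt{1+1/N}}+\frac{8a\rho}R\le\frac{\alpha_1}{\sqrt{1+1/N}}+\frac\rho{2N}.$$

Using $(\xi+\eta)^2\le(1+1/N)\xi^2+(1+N)\eta^2$, we get

$$\alpha_2^2\le\alpha_1^2+\rho^2/(2N).\tag{6.9}$$

Recall the identity $\sum_i\lambda_i\|y^i-\bar y\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|y^i-y^j\|^2$, which has analogues for the $z^i$ and the $t^i$. For $\tilde y:=P_{V_k}\bar y$, these identities and (P1) yield

$$\begin{aligned}\sum_i\lambda_i\|\tilde y-y^i\|^2&=\alpha_2^2+\sum_i\lambda_i\|y^i-\bar y\|^2\\&\le\alpha_2^2+\sum_i\lambda_i\|z^i-\bar z\|^2+\gamma_{k-1}\rho^2\\&=\alpha_2^2-\|z_k-\bar z\|^2+\sum_i\lambda_i\|z^i-z_k\|^2+\gamma_{k-1}\rho^2\\&\le\sum_i\lambda_i\|z^i-z_k\|^2+\gamma_k\rho^2.\end{aligned}$$

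The last inequality uses (6.9) and $\|z_k-\bar z\|\ge\alpha_1$, which holds because $z_k\in V$. Thus $\tilde y$ solves the convex combination, and (6.8) has a solution. This completes the induction.

*Construction of $f$.* After $N$ answers the method returns $\hat x=(\hat t,\hat z)$. One more orthogonal transformation fixing $V_N$ makes the range of $A_N$ orthogonal to $\hat z$. Then

$$\|\hat z-z(0)\|^2\ge a^2\varphi(0)^TW_N\varphi(0).\tag{6.10}$$

Since $\gamma_N=1$, (P1) and Fact 2.2 provide a nonexpansive mapping $\Psi:\mathcal H\to Z$ with $\Psi(t,z)=y$ for all $(t,z,y)\in\Gamma_N$. Define

$$f(t,z):=\tfrac12\big((t,z)-(1,\Psi(t,z))\big).$$

This mapping is monotone and $1$-Lipschitz continuous, and it agrees with all the answers. Furthermore,

$$f(t(s),z(s))=-Rs\,(t(s),z(s))\ \text{ for all }s\in[0,1].$$

Hence $(1,z(0))$ is a solution, $u(Rs)=(t(s),z(s))$ for $s\in(0,1]$, and $u^*=(1,z(0))$ by (3.2). The norms of the Taylor coefficients of this path have sum at most $(1-2R)^{-1}+2a\le3$, so $(1,R,3)$ is admissible.

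*The estimate.* By (6.7), $p^TW_k^{-1}p$ is the form $E_k(p)$ of Lemma 6.1, and (6.1) follows from the Cauchy–Schwarz inequality. Since $\beta_k\le5Rs_k+3/N$ and $RN\le4^n$, (6.2) holds as well. The polynomial $p$ given by that lemma satisfies

$$1=p(0)^2\le E_N(p)\,\varphi(0)^TW_N\varphi(0).$$

Put $\nu:=\sqrt{RN}\ge1$. Then $2^n\le2\nu$ and $24\nu^2\le e^{4\nu}$. By (6.10),

$$\|\hat x-u^*\|\ge ae^{-47\nu}=\frac{R^2}{24\nu^2}\,e^{-47\nu}\ge R^2e^{-51\nu}.\qquad■$$

**Remark 6.3** Fix $R\in(0,1/4]$. By (4.10) and Theorem 6.2, the deterministic worst-case complexity of the infinite-dimensional problems with admissible triple $(1,R,3)$ is of exact order $R^{-1}\log^2(1/\delta)$ as $\delta\to0$. Since $(1,R,3)\preceq(q,R,3)$, the order $\sqrt k$ of the exponent is optimal for each fixed $q$. We do not claim that the dependence on $q$ is optimal. The lower bound does not concern spaces of fixed finite dimension or randomized methods.

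**Remark 6.4** Our bounds do not involve the dimension, but Theorem 5.1 gives no estimate of $(q,R,M)$, and these parameters may be unfavorable for a given problem. The analysis also assumes exact arithmetic. Errors in the points $S_{\varepsilon_i}^J(x^0)$ may be amplified in (3.6) by a factor of up to $9^m$, so the working precision has to grow with $m$.
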